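# Optimal estimation of the dependence function for a multivariate extreme value distribution with unknown block sizes and unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimator of the Pickands dependence function in [D. Zhang, M.T. Wells, L. Peng, J. Multivariate Anal. 99 (2008) 577–588] uses only ratios of standardized components. With known margins it is therefore unaffected if the $i$th vector of maxima has distribution $F^{c_i}$, where the block sizes $c_i$ are arbitrary and unknown. We determine what is possible when the margins are unknown too. Consider independent observations in a fixed dimension, with block sizes scaled so that at least half are at least one. Suppose that $n^{-1}\sum\Phi(c_i)\le M$, where $\Phi(c)/c^{1+\delta}$ is nondecreasing on $[1,\infty)$ for some $\delta>0$, and $\Phi(c)<M$ for some $c>1$. We prove that the minimax rate in the uniform norm is the solution $\varepsilon$ of
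$$n\varepsilon^2=\sup_{c\ge1}c\log\frac{c}{\varepsilon\Phi(c)}.$$
A rank estimator attains this rate with no smoothness condition on the dependence function. For bounded block sizes the rate is $(\log n/n)^{1/2}$. The logarithm cannot be removed by confining the sizes to any fixed nondegenerate interval, however short.

*AMS subject classification:* 62G32; 62H20; 62C20

*Keywords:* Archimax copula; Dependence function; Incidental parameters; Minimax rate; Multivariate extreme value distribution

## 1. Introduction

Let $X_i=(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, with $p\ge2$, be independent vectors of componentwise maxima such that
$$P(X_i\le x)=F(x)^{c_i},\qquad c_i>0. \tag{1.1}$$
Here $F$ has continuous margins $F_1,\dots,F_p$ and an extreme value copula. That is,
$$F(x)=\exp\{-\ell(-\log F_1(x_1),\dots,-\log F_p(x_p))\},\qquad \ell(y)=\int\max_j(y_jw_j)\,\mu(dw), \tag{1.2}$$
where $\mu$ is a measure on $S_{p-1}=\{s\in[0,1]^p:\sum s_j=1\}$ with $\int w_j\,\mu(dw)=1$ for all $j$. The Pickands [21] dependence function $A$ is the restriction of $\ell$ to $S_{p-1}$. We write $\|\cdot\|$ for the supremum norm on this set.

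All the $X_i$ have dependence function $A$. The numbers $c_i$, which we call block sizes, allow for gaps in a record, for years with more or fewer storms, and for a common trend in the frequency of extremes; see [7,15] for related models. If the margins are Gumbel with a common scale, (1.1) describes an additive year effect, such as a lake level shared by all gauges.

For equal block sizes and known margins, Zhang et al. [23] extended the estimator of Capéraà et al. [2] to $p>2$. With $Y_{ij}=-\log F_j(X_{ij})$ and weights $\lambda_j(s)$ summing to one, their estimator can be written as (see [12])
$$\log\hat A^{ZWP}(s)=\frac1n\sum_{i=1}^n\sum_{j=1}^p\lambda_j(s)\log\max_l\frac{s_lY_{ij}}{Y_{il}}.$$
Since only ratios appear, its distribution under (1.1) does not depend on the $c_i$. Thus unknown block sizes alone leave the rate $n^{-1/2}$ intact. So do unknown margins alone, a problem raised in Remark 1 of [23] and treated in [10,13].

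When both are unknown, variation in the $c_i$ looks like dependence. If the $c_i$ are drawn from a positive stable law of index $a$, the data are an iid sample from the extreme value copula with function $\ell(y^{1/a})^a$; see [8]. The large $c_i$ must therefore be restricted. We assume throughout that, for a given $M\ge1$,
$$\#\{i:c_i\ge1\}\ge\frac n2,\qquad \frac1n\sum_{i=1}^nc_i\le M. \tag{1.3}$$
The first condition only fixes a scale, because replacing $(F,c_i)$ by $(F^a,c_i/a)$ changes neither (1.1) nor $A$.

In this paper we find the optimal rate for estimating $A$ under a general moment constraint on the block sizes. Two lines of earlier work are closest.

The first concerns Archimax copulas [3], which arise from (1.1) when the $c_i$ are iid. Chatelain et al. [4] studied identifiability, and gave asymptotic theory for a generator in a parametric family. Ng et al. [20] proposed nonparametric algorithms. Dietrich and Trutschnig [5] treated identifiability and nonparametric estimation for bivariate stationary ergodic data. As the stable example shows, estimating such a copula is not yet estimating $A$.

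The second concerns the univariate Weibull mixture model. There the information for the shape parameter vanishes [14], and polynomial rates are known under moment conditions [16,17]. The polynomial case of our result is a multivariate counterpart with nonparametric margins. Similar exponents occur when only a domain of attraction condition is assumed [6]. We know of no earlier minimax result for $A$ under (1.1) with unknown margins.

Section 2 constructs the estimator and states the results. Section 3 evaluates the rate in several cases, and Section 4 applies it to Archimax copulas. Proofs are collected in the Appendix.

## 2. The estimator and the main results

Put $\psi(t)=n^{-1}\sum_ie^{-c_it}$, $f=-\psi'$ and $\phi=\psi^{-1}$. The pooled distribution $n^{-1}\sum_iF^{c_i}$ has copula
$$C_\psi(u)=\psi\{\ell(\phi(u_1),\dots,\phi(u_p))\}. \tag{2.1}$$
The Kendall function of a bivariate copula $C'$ is the distribution function of $C'(U,V)$ when $(U,V)\sim C'$. Let $K$ be the average Kendall function of the bivariate margins of $C_\psi$. Let $1-\gamma\in[0,1]$ be the average Kendall's tau of the bivariate margins of $F$. Then
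$$\lambda(v):=K(v)-v=\gamma\,\phi(v)f(\phi(v)) \tag{2.2}$$
(see [3,11] and the Appendix). For $\gamma>0$, this differential equation can be solved as in Genest and Rivest [9]:
$$\frac{\phi(v)}{\phi(3/4)}=\exp\Big\{\gamma\int_v^{3/4}\frac{du}{\lambda(u)}\Big\}.$$
Hence the pooled sample determines $A$ once the number $\gamma$ is given.

Let $\hat K(v)$ be the proportion of the numbers
$$n^{-1}\#\{m:X_{mj}<X_{ij},\ X_{ml}<X_{il}\},\qquad 1\le i\le n,\quad j<l,$$
that are smaller than $v$. Comparison with the marginal ranks gives $\hat K(v)\ge v$, so $\hat\lambda(v)=\hat K(v)-v+1/n$ is at least $1/n$ on $[0,1]$. For a trial value $g\ge0$ of $\gamma$, define
$$\hat\phi_g(v)=\exp\Big\{g\int_v^{3/4}\frac{du}{\hat\lambda(u)}\Big\},\qquad \hat\psi_g(t)=\int_0^1I\{\hat\phi_g(v)>t\}\,dv.$$
Thus $\hat\psi_g$ is the generalized inverse of $\hat\phi_g$. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, and let $\hat C(u)=n^{-1}\#\{i:R_{ij}\le nu_j\text{ for all }j\}$. For $s\in S_{p-1}$, put $y=s/\max_js_j$ and
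$$\tilde\ell_g(y)=\hat\phi_g\{\hat C(\hat\psi_g(y_1),\dots,\hat\psi_g(y_p))\},\qquad \hat A_g(s)=(\max_js_j)\min\{\tilde\ell_g(y),\,1+p^2g\}. \tag{2.3}$$

The main difficulty is the choice of $g$. Up to scale, $\hat\psi_g(t)$ estimates $\psi(t^{\gamma/g})$. This is a mixture of exponentials when $g=\gamma$, while for other nearby $g$ it has a fractional power at the origin. We use a kernel that separates the two cases. Fix a $C^\infty$ probability density $w$ supported in $[2,3]$, and let
$$H(u)=\int_2^3w(x)J_0(2\sqrt{xu})\,dx,\qquad u\ge0,$$
where $J_0$ is the Bessel function. For a tuning parameter $k\in[1,n]$, put $h=1/(51Mk)$ and
$$\hat V_g(u)=\hat\psi_g\{u\,\hat\phi_g(1-h)\},\qquad \Xi(g)=\frac1h\int_0^\infty H(u)e^{-48Mhu}\{1-\hat V_g(u)\}\,du. \tag{2.4}$$
Let $\tilde\gamma=\hat\lambda(1-h)/h$. Take the smallest minimizer of the continuous function $|\Xi|$ on $[3\tilde\gamma/4,5\tilde\gamma/4]$, truncate it at one, and call the result $\hat\gamma_k$. Our estimator is $\hat A_{\hat\gamma_k}$. It depends on the data only through the ranks.

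The first result is a finite sample bound for each configuration of block sizes. Write $c_i^+=\max(c_i,1)$ and
$$b(k)=\frac1n\sum_{i=1}^nc_i^+\exp(-k/c_i^+).$$

**Theorem 1.** *Under (1.1)–(1.3), for all $1\le k\le n$,*
$$E\|\hat A_{\hat\gamma_k}-A\|\le C\{\sqrt{k/n}+b(k)\},$$
*where $C$ depends only on $p$ and $M$.*

Now let $\Phi:(0,\infty)\to[1,\infty]$ satisfy the following condition.

**(G)** $\Phi=1$ on $(0,1]$; the function $\Phi(c)/c^{1+\delta}$ is nondecreasing on $[1,\infty)$ for some $\delta\in(0,1]$; and $\Phi(c)<M$ for some $c>1$.

Let $\mathcal P_n$ be the set of all $(F,c_1,\dots,c_n)$ satisfying (1.2), (1.3) and $n^{-1}\sum_i\Phi(c_i)\le M$. Define $\varepsilon_n\in(0,1)$ by
$$n\varepsilon_n^2=\kappa(\varepsilon_n),\qquad \kappa(\varepsilon)=\sup_{c\ge1}c\log\frac{c}{\varepsilon\Phi(c)}. \tag{2.5}$$
The function $\kappa$ is finite and convex in $\log(1/\varepsilon)$, and it decreases from $\infty$ to $0$ on $(0,1]$. So (2.5) has a unique solution. Our main result identifies it as the minimax rate.

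**Theorem 2.** *Assume (1.1) and (G). There is a constant $C$, depending only on $p$, $M$ and $\Phi$, such that for all large $n$,*
$$C^{-1}\varepsilon_n\le\inf_{\hat A}\sup_{\mathcal P_n}E\|\hat A-A\|\le C\varepsilon_n,$$
*where the infimum is over all estimators. The upper bound is attained by $\hat A_{\hat\gamma_k}$ with $k=n\varepsilon_n^2$. The lower bound remains true if all $c_i\ge1$ and $F$ is restricted to symmetric logistic distributions with Gumbel margins.*

Two other choices of $g$ are useful. The first follows Lepski [18] and does not require $\Phi$. Among the integers $1\le m\le\log_2n$, let $\hat m$ be the smallest for which
$$|\hat\gamma_{2^m}-\hat\gamma_{2^l}|\le l\sqrt{2^l/n}\qquad\text{for all integers }m<l\le\log_2n,$$
and put $\gamma^*=\hat\gamma_{2^{\hat m}}$. The second uses the time order:
$$\check\gamma=\frac{2}{(n-1)\binom p2}\sum_{i<n}\sum_{j<l}I\{(X_{i+1,j}-X_{ij})(X_{i+1,l}-X_{il})<0\}.$$

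**Theorem 3.** *Assume (1.1)–(1.3).*

*(i) For every $\Phi$ satisfying (G) there is a constant $C$ such that*
$$\sup_{\mathcal P_n}P\{\|\hat A_{\gamma^*}-A\|>C\varepsilon_n\log(n\varepsilon_n^2)\}\to0.$$

*(ii) For $n\ge2$, with $C$ depending only on $p$ and $M$,*
$$E\|\hat A_{\check\gamma}-A\|\le C\Big\{\frac1{\sqrt n}+\frac1n\sum_{i<n}\Big(\frac{c_{i+1}-c_i}{c_{i+1}+c_i}\Big)^2\Big\}.$$

**Remark 1.** Since $\kappa(\varepsilon)\ge\log(1/\varepsilon)$, no constraint satisfying (G) permits the rate $n^{-1/2}$. By Theorem 3(ii), that rate returns when the block sizes change slowly, for instance when $\log c_i$ has total variation $O(\sqrt n)$.

**Remark 2.** The upper bounds cover every dependence function, including nondifferentiable ones and complete dependence. In terms of rates, estimating the whole function with arbitrary margins is no harder than estimating one logistic parameter with Gumbel margins. Replacing the estimator by a nearest valid dependence function in $\|\cdot\|$ at most doubles its error.

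**Remark 3.** These results concern rates in a fixed dimension. The numerical constants in (2.4) were chosen to simplify the proof. We make no claim about limit distributions or small sample performance.

## 3. Some examples

Table 1 evaluates (2.5) for three types of constraint. In the first row, the choice $M=L^2$ admits all block sizes in $[1,L]$. By Theorem 2, the minimax rate over such sizes is $(\log n/n)^{1/2}$ for every fixed $L>1$. In the first two rows, the extra factor in Theorem 3(i) is of order $\log\log n$.

Table 1. Minimax rates for the dependence function

| Block sizes | $\Phi(c)$ for $c\ge1$ | Order of $\kappa(\varepsilon)$ | Order of $\varepsilon_n$ |
|---|---|---|---|
| Bounded by $L>1$ | $c^2$ if $c\le L$, otherwise $\infty$ | $\log(1/\varepsilon)$ | $n^{-1/2}(\log n)^{1/2}$ |
| Exponential type, $a,q>0$ | $c^2e^{a(c^q-1)}$ | $\{\log(1/\varepsilon)\}^{1+1/q}$ | $n^{-1/2}(\log n)^{(q+1)/(2q)}$ |
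| Moment of order $q>1$ | $c^q$ | $\varepsilon^{-1/(q-1)}$ | $n^{-(q-1)/(2q-1)}$ |

## 4. An application to Archimax copulas

Suppose an iid sample has continuous margins and a copula of the form (2.1), with $\psi$ the Laplace transform of a positive random variable $\zeta$. Its ranks are distributed as in (1.1), with the $c_i$ iid copies of $\zeta$. If $E\zeta<\infty$, then $A$ is the dependence function of the extreme value attractor [3,4].

Scale $\zeta$ so that $P(\zeta\ge1)>1/2$, and suppose that (G) holds and $E\Phi(\zeta)<M$. By the law of large numbers, the constraints defining $\mathcal P_n$ hold with probability tending to one. Conditioning on the $c_i$ in Theorem 2 gives
$$\|\hat A_{\hat\gamma_k}-A\|=O_p(\varepsilon_n),\qquad k=n\varepsilon_n^2.$$
The Clayton, Frank and Ali–Mikhail–Haq generators with positive dependence correspond to gamma, logarithmic and geometric $\zeta$. All three have exponential tails. Their attractors can therefore be estimated at rate $n^{-1/2}\log n$ without a parametric model for the generator.

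## Appendix A.

Below, $C$ denotes positive constants depending only on $p$ and $M$, and also on $\Phi$ in the proofs of Theorems 2 and 3(i). A quantity is called *small* if it lies below a suitably chosen positive constant of this kind.

By (1.3), and Jensen's inequality applied to the sizes $c_i\ge1$,
$$\tfrac12e^{-2Mt}\le f(t)\le M,\qquad \tfrac12(1-e^{-t})\le1-\psi(t)\le Mt. \tag{A.1}$$
Also, $f$ is decreasing. For a pair $J$ of coordinates, let $Y_{iJ}$ be $Y_i$ with the other coordinates set to zero, and let $1-\gamma_J$ be the corresponding Kendall's tau of $F$.

**Proof of (2.2).** A bivariate extreme value copula with Kendall's tau $\tau$ has Kendall function $v-(1-\tau)v\log v$; see [11]. Since $c_iY_i$ has survival function $e^{-\ell}$,
$$P\{c_i\ell(Y_{iJ})>t\}=e^{-t}(1+\gamma_Jt). \tag{A.2}$$
Let $Q_n$ be the empirical distribution of all the $Y_{iJ}$, and let $Q=EQ_n$. Averaging (A.2) gives
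$$K(\psi(t))=Q\{\ell>t\}=\psi(t)+\gamma tf(t).\qquad\square$$

Put $\theta=\ell(\mathbf 1)\le p$, where $\mathbf 1=(1,\dots,1)$. By convexity and (A.2), $\ell(\mathbf 1_J)\le E\{c_i\ell(Y_{iJ})\}=1+\gamma_J$. Integrating the inequality $\max_jw_j-w_1\le\sum_j(w_j-w_1)_+$ with respect to $\mu$ then gives
$$\theta-1\le p^2\gamma/2. \tag{A.3}$$

Let $G_n(y)=n^{-1}\sum_iI(Y_{ij}>y_j\text{ for all }j)$. Its mean is $G=\psi\circ\ell$. Define
$$\Delta(r)=\sup_{\ell(y)\le r}|G_n(y)-G(y)|+\sup_{t\le r}|(Q_n-Q)\{\ell>t\}|+\frac1n,\qquad \Delta=\Delta(\infty).$$
For a Vapnik–Červonenkis class of subsets $B$ of a set $B_0$, symmetrization and Dudley's entropy bound [22, Sections 2.2, 2.3 and 2.6] give
$$E\sup_B\Big|\sum_i\{I(Y_i\in B)-P(Y_i\in B)\}\Big|^2\le C\sum_iP(Y_i\in B_0).$$
This needs only independence, and the constant depends only on the index of the class. Apply it to the complements of the orthants, and to the sets $\{x:\ell(x_J)\le t\}$, with $B_0=\{x:\min_jx_j\le r\}$. We obtain
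$$\{E\Delta(r)^2\}^{1/2}\le C\sqrt{\min(r,1)/n}+1/n. \tag{A.4}$$
The next three lemmas hold for almost every sample, simultaneously in all their parameters.

**Lemma 1.** *For $t>0$, put $d=\Delta(2t)$ and $\eta=\eta(t)=d/\{tf(2t)\}$.*

*(a) If $\eta\le1$ and $\psi(t)\le v\le1-d$, then*
$$\lambda(v-d)-2d\le\hat\lambda(v)\le\lambda(v+d)+2d.$$

*(b) If $\eta\le\gamma/8$, then for $0\le y\le1$,*
$$\Big|\frac{\hat\phi_\gamma(\psi(ty))}{\hat\phi_\gamma(\psi(t))}-y\Big|\le6\eta\Big(1+\frac{1-y}{\gamma}\Big).$$

**Proof.** (a) We have $d\le\psi(t)-\psi(2t)$. We claim that
$$\{G<v-d\}\subset\{G_n<v\}\subset\{G<v+d\}.$$
For points with $\ell\le2t$ this follows from the definition of $d$. A point with $\ell>2t$ belongs to all three sets, by monotonicity of $G_n$ along its ray. Now apply $Q_n$. For $u=v\pm d$, the value $Q_n\{G<u\}$ is within $d-1/n$ of $u+\lambda(u)$, while $Q_n\{G_n<v\}=\hat K(v)$.

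(b) Put $\beta=2\eta/\gamma\le1/4$, and denote the ratio by $x(y)$. Then
$$-\log x(y)=\gamma\int_{\psi(t)}^{\psi(ty)}\frac{dv}{\hat\lambda(v)}.$$
Let $y>\beta$. Then $1-\psi(ty)\ge tyf(2t)>d$, so (a) applies throughout the integral.

Substitute $v-d=\psi(tr)$. The variable $r$ stays in $[y,1+\eta]$, and $\hat\lambda(v)\ge\gamma tf(tr)(r-\beta)$. Alternatively, substitute $v+d=\psi(tr)$. Then $r$ runs from a point at most $y$ to a point at least $1-\eta$, and $\hat\lambda(v)\le\gamma tf(tr)(r+\beta)$. Hence
$$\frac{y-\beta}{1+\eta-\beta}\le x(y)\le\frac{y+\beta}{1-\eta+\beta}.$$
This gives $|x(y)-y|\le2\eta+3\beta(1-y)$. For $y\le\beta$, monotonicity gives $0\le x(y)\le2\beta$, and the same bound follows. $\square$

**Lemma 2.** *For all $g\ge0$, $\|\hat A_g-A\|\le C(\Delta+|g-\gamma|)$.*

**Proof.** Let $\max_jy_j=1$. Then $\tilde\ell_g(y)\ge1$. By (A.3), both $\ell(y)$ and the minimum in (2.3) lie in $[1,1+p^2\max(g,\gamma)]$. We may therefore assume that $\Delta/\gamma$ is small and $|g-\gamma|\le\gamma/2$. In that case $1+p^2g\ge\theta$, so it suffices to bound $|\tilde\ell_g(y)-\ell(y)|$.

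First take $g=\gamma$. By (A.1), $t_1=\phi(3/4)$ lies in $[1/(4M),\log2]$. Put $z_j=\phi(\hat\psi_\gamma(y_j))/t_1$, so that $\max_jz_j=1$. With $x(\cdot)$ as in Lemma 1 at $t=t_1$, either $y_j=x(z_j)$, or $z_j=0$ and $y_j\le x(0)$. In both cases,
$$|z_j-y_j|\le C\Delta\{1+(1-z_j)/\gamma\}.$$
Since $\Delta/\gamma$ is small, the same bound holds with $1-y_j$ on the right. For $a\ge0$ and $0\le a'\le1$, convexity and homogeneity give
$$\ell\{y+a\mathbf 1+a'(\mathbf 1-y)\}\le\ell(y)+ap+a'(\theta-1),$$
and likewise for $z$. Thus $|\ell(z)-\ell(y)|\le C\Delta$, by (A.3).

Each $R_{ij}/n$ is within $\Delta$ of $\psi(Y_{ij})$. Since copulas are Lipschitz, $|\hat C-C_\psi|\le(p+1)\Delta$. By (A.1), the value of $\hat C$ in (2.3) therefore equals $\psi(t_1m)$ for some $m\ge1$ with $|m-\ell(y)|\le C\Delta$. In particular, $m-1\le C\gamma$. Lemma 1(b) at $t=t_1m$, with argument $1/m$, gives $|1/\tilde\ell_\gamma(y)-1/m|\le C\Delta$. Hence
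$$|\tilde\ell_\gamma(y)-\ell(y)|\le C\Delta. \tag{A.5}$$

For general $g$, put $\rho=\gamma/g\in[2/3,2]$. By definition, $\tilde\ell_g(y)=\tilde\ell_\gamma(y^\rho)^{1/\rho}$. If $\rho\le1$, Hölder's inequality in (1.2) gives $\ell(y)\le\ell(y^\rho)\le\ell(y)^\rho\theta^{1-\rho}$. If $\rho>1$, apply this to $y^\rho$ and $1/\rho$. All these values of $\ell$ lie in $[1,\theta]$, so in both cases
$$|\rho^{-1}\log\ell(y^\rho)-\log\ell(y)|\le C|\rho-1|\log\theta\le C|g-\gamma|.$$
Combine this with (A.5) at $y^\rho$. $\square$

We next record three properties of the kernel.

First, the function $z\mapsto H(|z|^2)$ on $\mathbb R^2$ is the Fourier transform of a smooth radial function with compact support. So $H$ is bounded and decreases faster than any power.

Second, the identity $\int_0^\infty J_0(2\sqrt{xu})e^{-tu}\,du=t^{-1}e^{-x/t}$ gives
$$0<H^*(t):=\int_0^\infty H(u)e^{-tu}\,du\le t^{-1}e^{-2/t}\le te^{-1/t}. \tag{A.6}$$
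Letting $t\downarrow0$ shows that $\int H(u)\,du=\int uH(u)\,du=0$.

Third, for $\rho\in(0,2)$ with $\rho\ne1$,
$$u^\rho=\frac1{\Gamma(-\rho)}\int_0^\infty\{e^{-tu}-1+tu\,I(\rho>1)\}\,t^{-1-\rho}\,dt.$$
Hence $\int H(u)u^\rho\,du=\int H^*(t)t^{-1-\rho}\,dt/\Gamma(-\rho)$. The last integral is positive and continuous in $\rho$. On $[1/2,3/2]$, the only zero of $1/\Gamma(-\rho)$ is a simple one at $\rho=1$. Therefore
$$\Big|\int_0^\infty H(u)(u^\rho-u)\,du\Big|\ge C^{-1}|\rho-1|,\qquad \tfrac12\le\rho\le\tfrac32. \tag{A.7}$$

**Lemma 3.** *Let $Z=\int_h^\infty\Delta(r)r^{-2}\,dr$. Then $|\hat\gamma_k-\gamma|\le C\{Z+b(k)\}$.*

**Proof.** We may assume that $Z$ and $b(k)$ are small. By (A.1), $t_h=\phi(1-h)$ lies in $[h/M,3h]$. For $t\ge h/M$, monotonicity gives $\int_{2Mt}^{4Mt}\Delta(r)r^{-2}\,dr\ge\Delta(2t)/(4Mt)$. Thus
$$\sum_{l\ge0}\frac{\Delta(2^{l+1}t)}{2^lt}\le4MZ,\qquad t\ge t_h. \tag{A.8}$$

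Put $\omega=n^{-1}\sum_ic_i^+\min(1,c_i^+/k)$, so that $h\le\omega$. Splitting the sum according to whether $c_i^+\le ak$ gives $\omega\le(M+1)a+e^{1/a}b(k)$ for every $a>0$. So $\omega$ is small as well. Since $t_h\le1/k$,
$$0\le f(0)-f(t_hx)\le(1+x)\omega,\qquad x\ge0. \tag{A.9}$$

*Step 1: the pilot value.* By (2.2) and convexity of $\psi$,
$$\gamma(1-v)f(\phi(v))/f(0)\le\lambda(v)\le\gamma(1-v).$$
Lemma 1(a) at $t=t_h$, together with (A.8) and (A.9), yields
$$|\tilde\gamma-\gamma|\le6\omega\gamma+CZ.$$
If $Z/\gamma$ is not small, which includes the case $\gamma=0$, then $\gamma$ and $\hat\gamma_k$ are both at most $CZ$, and we are done. So assume that $Z/\gamma$ is small. Then $\tilde\gamma/\gamma\in[0.9,1.1]$. The search interval contains $\gamma$, and $\rho=\gamma/g\in[1/2,3/2]$ for every $g$ in it.

*Step 2: the error of $\hat V_\gamma$.* We show that
$$|\hat V_\gamma(u)-\psi(t_hu)|\le C(Z/\gamma)\,h(1+u)e^{24Mhu},\qquad u\ge0. \tag{A.10}$$
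Let $r(t)=t_h\hat\phi_\gamma(\psi(t))/\hat\phi_\gamma(1-h)$. This function is continuous and strictly increasing, and $r(t_h)=t_h$.

For $t\ge t_h$, apply Lemma 1(b) at each of the points $t,t/2,t/4,\dots$ that are at least $t_h$. Use $y=1/2$, except at the last point, where $y\in(1/2,1]$ is chosen to arrive at $t_h$. The product of the resulting ratios is $t_h/r(t)$, and the product of the arguments is $t_h/t$. Each ratio has relative error at most $24\eta/\gamma$. By (A.1) and (A.8), the values of $\eta$ sum to at most $8MZe^{4Mt}$.

For $t<t_h$, apply Lemma 1(b) once, at $t_h$. It follows that, for a large enough constant $C_1$,
$$|r(t)-t|\le\xi(t)(t+t_h)\qquad\text{whenever }\ \xi(t):=C_1(Z/\gamma)e^{4Mt}\le\tfrac12.$$

Now put $t=t_hu$, $\xi^*=\xi(2t+t_h)$ and $a=2\xi^*(t+t_h)$. Suppose $\xi^*\le1/2$. Then $r(t+a)\ge t$, and $r(t-a)\le t$ if $t\ge a$. Since $\hat V_\gamma(u)=\psi(r^{-1}(t))$, with the generalized inverse, we get $|\hat V_\gamma(u)-\psi(t)|\le Ma$. If instead $\xi^*>1/2$, smallness of $Z/\gamma$ forces $t\ge1$. Then $Ma\ge1$ and the same bound is trivial. As $t_h\le3h$, this proves (A.10).

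*Step 3: the estimating equation.* Since $\hat V_g(u)=\hat V_\gamma(u^\rho)$, we can write $\Xi(g)=I_1+I_2+I_3$. The three terms are obtained by replacing the braces in (2.4) by
$$1-\psi(t_hu),\qquad \psi(t_hu)-\psi(t_hu^\rho),\qquad \psi(t_hu^\rho)-\hat V_\gamma(u^\rho).$$
Because $48Mh+c_it_h\le c_i^+/k$, (A.6) gives
$$|I_1|=\frac1{nh}\Big|\sum_i\{H^*(48Mh)-H^*(48Mh+c_it_h)\}\Big|\le Cb(k).$$

For $I_2$, write the difference as $t_h\int_u^{u^\rho}f(t_hx)\,dx$. Use (A.9), the bound $|u^\rho-u|\le C|\rho-1|(1+u)^2$, and the decay of $H$. This gives
$$I_2=\frac{t_hf(0)}h\int_0^\infty H(u)(u^\rho-u)\,du+O(\omega|\rho-1|),$$
where $t_hf(0)/h\ge1$.

For $I_3$, split the integral at $u_0=\max(h^{-1/2},2^{1/|\rho-1|})$, which is infinite if $\rho=1$. For $u\le u_0$ we have $hu^\rho\le2hu+1$, so (A.10) bounds this part by $CZ/\gamma$. The remaining part is at most
$$h^{-1}\int_{u_0}^\infty|H(u)|\,du\le Ch^{-1}u_0^{-5}\le Ch|\rho-1|.$$

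By (A.7) and smallness of $\omega$, we conclude that
$$|\Xi(g)|\ge C^{-1}|\rho-1|-C\{b(k)+Z/\gamma\},\qquad |\Xi(\gamma)|\le C\{b(k)+Z/\gamma\}.$$
Every minimizer $g$ therefore satisfies $|g-\gamma|\le C\{\gamma b(k)+Z\}$. Truncation at one does not increase the error. $\square$

**Proof of Theorem 1.** By (A.4) and Minkowski's inequality, $(EZ^2)^{1/2}\le C\sqrt{k/n}$ for $k\le n$. Lemma 3 gives
$$\{E(\hat\gamma_k-\gamma)^2\}^{1/2}\le C\{\sqrt{k/n}+b(k)\}. \tag{A.11}$$
Now use Lemma 2 and $E\Delta\le Cn^{-1/2}$. $\square$

**Proof of Theorem 2.** Condition (G) gives $\log(1/\varepsilon)\le\kappa(\varepsilon)\le\varepsilon^{-1/\delta}$. Hence $\varepsilon_n\le n^{-\delta/3}$ and $n\varepsilon_n^2\to\infty$. For $k=n\varepsilon_n^2$, (2.5) shows that $ce^{-k/c}\le\varepsilon_n\Phi(c)$ for all $c\ge1$. Thus $b(k)\le M\varepsilon_n$ on $\mathcal P_n$, and Theorem 1 gives the upper bound.

For the lower bound, we compare two priors on the block sizes. A stable factor of index $1-\varepsilon$ would hide a change in $A$ exactly, but its jumps are too large. We replace the large jumps by a signed measure of bounded support, and give its positive and negative parts to different priors. The tools are the Jackson kernel and an interpolation formula of the kind classically used to approximate fractional powers. For the use of polynomial approximation in lower bounds, compare [19].

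*Step 1: parameters.* Fix $a>1$ with $\Phi(a^2)<M$. Choose $c_*\ge1$ such that
$$x_*:=\log\frac{c_*}{\varepsilon_n\Phi(c_*)}\qquad\text{satisfies}\qquad c_*x_*\ge n\varepsilon_n^2/2.$$
By (G), $e^{x_*}\le1/\varepsilon_n$ and $c_*\le\varepsilon_n^{-1/\delta}$. For $\sigma\in(0,1)$, to be chosen later, set
$$\varepsilon=\sigma\varepsilon_n,\qquad L_*=\max(c_*,a^2),\qquad L=\frac{\delta(a^{-1}-a^{-2})}{96}L_*,\qquad N=\Big\lceil\frac{x_*}{4p}\Big\rceil.$$
In the rest of this proof, $k=LN$ and $\omega=4^{pN}\varepsilon$. Constants do not depend on $\sigma$, and $n$ is large; in particular, $\varepsilon\le1/4$. We have $4^{pN}\le4^pe^{x_*/2}$ and $\Phi(L_*)/L_*\le Me^{-x_*}/\varepsilon_n$. Consequently,
$$\omega\le C\varepsilon_n^{1/2}\le Cn^{-\delta/6},\qquad \omega^2N\le C,\qquad \frac{\omega\Phi(L_*)}{L_*}\le C\sigma,\qquad \frac{n\varepsilon^2}{k}\le C\sigma^2. \tag{A.12}$$
Moreover, $L\ge C^{-1}$, $L^\varepsilon\to1$ and $k^\varepsilon\to1$.

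*Step 2: an exponential sum.* Write $D=t\,d/dt$. With $T_N$ the Chebyshev polynomial, put
$$P(y)=\Big\{\frac{1-T_N(y)}{N^2(1-y)}\Big\}^p,\qquad B(t)=e^{-Lt/2}P(e^{-Lt/(2pN)})=\sum_lb_le^{-x_lt}.$$
All the exponents $x_l$ lie in $[L/2,L]$. We claim that, for $s,t>0$ and $0\le m\le p$,
$$|D^mB(t)|\le C,\qquad B(-s)\ge1+\frac{ks}{12},\qquad \sum_l|b_l|e^{x_ls}\le4^{pN}B(-s). \tag{A.13}$$

For the first inequality, put $u=Lt/(2pN)$ and $e^{-u}=\cos2\vartheta$, with $0<\vartheta<\pi/4$. Then
$$P(e^{-u})=\Big(\frac{\sin N\vartheta}{N\vartheta}\Big)^{2p}\Big(\frac{\vartheta}{\sin\vartheta}\Big)^{2p},\qquad D\log\vartheta=\frac{\tan\vartheta}{2\vartheta}\,\frac{u}{e^u-1}.$$
By induction, $D^m\log\vartheta$ is bounded for each $m\ge1$. Also, $(x\,d/dx)^m(\sin x/x)^{2p}$ is bounded for $m\le p$. The inequality follows from the chain and product rules.

The roots $y_r$ of $P$ are real and lie in $[-1,1)$, so $P$ is convex on $[1,\infty)$. Since $P(1)=1$ and $P'(1)=p(N^2-1)/6$, we get
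$$B(-s)\ge1+Ls\{1/2+(N^2-1)/(12N)\},$$
which gives the second inequality.

Finally, $P$ has degree $p(N-1)$ and leading coefficient $\prod_r(1-y_r)^{-1}=(2^{N-1}/N^2)^p$. For $y\ge1$, therefore,
$$\frac{\sum_l|b_l|y^l}{P(y)}\le\prod_r\frac{y+1}{y-y_r}\le\prod_r\frac2{1-y_r}\le4^{pN}.$$
This is the third inequality.

*Step 3: two Laplace exponents.* Define
$$W(t)=\frac{\sin\pi\varepsilon}{\pi}\,tB(t)\int_0^\infty\frac{s^{-\varepsilon}\,ds}{(t+s)B(-s)},\qquad \|\chi\|_*^2=\sum_{m=0}^p\int_0^\infty\{D^m\chi(t)\}^2\,\frac{dt}{t^2}.$$
We have $|D^m(t+s)^{-1}|\le C(t+s)^{-1}$. By Hilbert's inequality, the operator with kernel $(t+s)^{-1}$ has norm $\pi$ on $L^2(0,\infty)$. Hence (A.13) gives
$$\|W\|_*^2\le C\varepsilon^2\int_0^\infty\frac{s^{-2\varepsilon}\,ds}{(1+ks/12)^2}\le\frac{C\varepsilon^2}{k}. \tag{A.14}$$

The Stieltjes representation of $t^{-\varepsilon}$ yields
$$t^{1-\varepsilon}-W(t)=\frac{\sin\pi\varepsilon}{\pi}\int_0^\infty s^{-\varepsilon}\,\frac{t}{t+s}\Big\{1-\frac{B(t)}{B(-s)}\Big\}\,ds.$$
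Let $v_s(x)=e^{-sx}\sum_{l:\,x_l>x}b_le^{sx_l}/B(-s)$. Direct integration gives
$$\frac{t}{t+s}\Big\{1-\frac{B(t)}{B(-s)}\Big\}=t\int_0^\infty e^{-tx}v_s(x)\,dx=-\int(1-e^{-tx})\,dv_s(x).$$
The function $v_s$ equals $e^{-sx}$ for $x<L/2$ and vanishes for $x\ge L$. By (A.13), $|dv_s|$ has mass at most $4^{pN}e^{-sL/2}$ on $[L/2,L]$. Integrating over $s$, we obtain
$$t^{1-\varepsilon}-W(t)=\int(1-e^{-tx})\,\Pi(dx)$$
for a signed measure $\Pi=\Pi_+-\Pi_-$ on $(0,L]$. On $(0,L/2)$, it has the stable Lévy density $(1-\varepsilon)x^{\varepsilon-2}/\Gamma(\varepsilon)$. On the rest of its support, $|\Pi|([L/2,L])\le C\omega/L$.

Let $\zeta_0$ and $\zeta_1$ be the positive infinitely divisible variables with
$$-\log Ee^{-u\zeta_0}=u+\int(1-e^{-ux^{1-\varepsilon}})\,\Pi_-(dx),\qquad -\log Ee^{-u\zeta_1}=\int(1-e^{-ux})\,\Pi_+(dx).$$
Put $\Lambda_0(t)=-\log E\exp(-t^{1-\varepsilon}\zeta_0)$ and $\Lambda_1(t)=-\log E\exp(-t\zeta_1)$. Both are Bernstein functions, and
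$$\Lambda_0(t)-\Lambda_1(t)=W(t)+\int\chi(xt)\,\Pi_-(dx),\qquad \chi(u)=e^{-u}-e^{-u^{1-\varepsilon}}.$$
Differentiating with respect to the power of $u$ gives $|D^m\chi(u)|\le C\varepsilon\min(u^{2/3},1)$ for $m\le p$. Thus $\|\chi(x\,\cdot)\|_*=\sqrt x\,\|\chi\|_*\le C\varepsilon\sqrt x$. By (A.12) and (A.14),
$$\|\Lambda_0-\Lambda_1\|_*^2\le C\varepsilon^2\Big(\frac1k+\frac{\omega^2}L\Big)\le\frac{C\varepsilon^2}k\le\frac{C\sigma^2}n. \tag{A.15}$$

*Step 4: the two samples are close.* Under hypothesis $r\in\{0,1\}$, let the $c_i$ be iid copies of $a\zeta_r$, and take
$$F(x)=\exp\Big\{-a^{-1}\Big(\sum_je^{-x_j}\Big)^{\alpha_r}\Big\},\qquad \alpha_0=\frac{1-\varepsilon}2,\quad \alpha_1=\frac12.$$
These are logistic distributions with Gumbel margins. Their dependence functions $A_r$ equal $p^{\alpha_r-1}$ at the center of the simplex, so $\|A_0-A_1\|\ge\varepsilon/C$.

Unconditionally, the vectors $(e^{-X_{ij}})_j$ are iid with survival function $\exp[-\Lambda_r\{(\sum_jz_j)^{1/2}\}]$. Their density depends only on $\sum_jz_j$. Hence $(\sum_je^{-X_{ij}})^{1/2}$ is sufficient, and its density with respect to $dt/t$ is
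$$q_r=\mathcal De^{-\Lambda_r},\qquad \mathcal D=\frac2{(p-1)!}\prod_{m=0}^{p-1}\Big(m-\frac D2\Big).$$
Extend these definitions to $0\le r\le1$ by setting $\Lambda_r=(1-r)\Lambda_0+r\Lambda_1$.

Applying the factors of $\mathcal D$ in increasing order shows that $e^t\mathcal De^{-t}$ is a polynomial with nonnegative coefficients and a positive linear coefficient. Now $e^{-\Lambda_r}$ is a mixture of exponentials, and $\mathcal D$ commutes with dilations. Therefore
$$q_r\ge C^{-1}e^{-\Lambda_r}D\Lambda_r.$$
We also have $\Lambda_r\ge D\Lambda_r\ge C^{-1}\min(t,\sqrt t)$. The first inequality is concavity. For the second, use the term $t^{1-\varepsilon}$ in $\Lambda_0$, and the Lévy density on $x<\min(L/2,1/t)$ for $\Lambda_1$.

Every Bernstein function satisfies $|D^m\Lambda|\le C\Lambda$ for $m\le p$, because $t$ and $1-e^{-t}$ do. Since $\partial_rq_r=\mathcal D\{(\Lambda_0-\Lambda_1)e^{-\Lambda_r}\}$, it follows that
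$$\frac{(\partial_rq_r)^2}{q_r}\le\frac{Ce^{-\Lambda_r}(1+\Lambda_r)^{2p}}{D\Lambda_r}\sum_{m=0}^p\{D^m(\Lambda_0-\Lambda_1)\}^2\le\frac Ct\sum_{m=0}^p\{D^m(\Lambda_0-\Lambda_1)\}^2.$$
Integrating over $r$ and $t$, and using (A.15), we get
$$\int(\sqrt{q_0}-\sqrt{q_1})^2\,\frac{dt}t\le\frac{C\sigma^2}n.$$
So the total variation distance between the two laws of the whole sample is at most $C\sigma$.

*Step 5: the priors respect the constraints.* Let $\zeta$ be either $\zeta_0$ or $\zeta_1$, with Lévy measure $\nu$. By Step 3, $\nu$ is supported in $(0,2L]$, $E\zeta\to1$, and
$$\int x^q\,\nu(dx)\le C\omega L^{q-1},\qquad q\in\{1+\delta,2\}.$$

For $z=\delta\log n/(24L)$, (A.12) gives
$$\log Ee^{z(\zeta-E\zeta)}\le z^2e^{2zL}\int x^2\,\nu(dx)\to0.$$
Also, $L_*/a-E\zeta\ge L_*(a^{-1}-a^{-2})/2$ for large $n$. By the choice of $L$, it follows that $P(a\zeta>L_*)\le Cn^{-2}$.

For the lower tail, note that $\zeta_0\ge1$ and $\Lambda_1(t)\ge t^{1-\varepsilon}-C$. Taking $t=\log^2n$ gives
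$$P(a\zeta_1<1)\le\exp\{t/a-\Lambda_1(t)\}=o(1/n).$$
Hence all the $c_i$ lie in $[1,L_*]$ with probability tending to one.

The von Bahr–Esseen inequality [1], in its form for compensated Poisson integrals, states that $E|\zeta-E\zeta|^q\le C\int x^q\,\nu(dx)$ for $1<q\le2$. By (G) and (A.12),
$$E\{\Phi(a\zeta)I(a^2<a\zeta\le L_*)\}\le\frac{C\Phi(L_*)}{L_*^{1+\delta}}E|\zeta-E\zeta|^{1+\delta}\le\frac{C\omega\Phi(L_*)}{L_*}\le C\sigma.$$
Since $\Phi(a^2)<M$, Markov's inequality shows that $n^{-1}\sum_i\Phi(c_i)\le M$ with probability at least $1-C\sigma-o(1)$. This constraint implies the second condition in (1.3), because $\Phi(c)\ge c$.

*Step 6: conclusion.* Fix $\sigma$ so small that, for large $n$, the distance in Step 4 is at most $1/2$ and each prior violates the constraints with probability at most $1/8$. Let an estimator have maximal risk $R$ over the restricted class in the theorem, and put $d=\|A_0-A_1\|$. Under hypothesis $r$,
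$$P(\|\hat A-A_r\|\ge d/2)\le1/8+2R/d.$$
By Step 4, these two probabilities sum to at least $1/2$. Therefore $R\ge d/16\ge\sigma\varepsilon_n/C$. $\square$

**Proof of Theorem 3.** (i) Put $v_m=m\sqrt{2^m/n}$, and let $m_*$ be the smallest integer with $2^{m_*}\ge n\varepsilon_n^2$. Then $m_*\to\infty$, and $m_*\le\log_2n$ for large $n$. For $m\ge m_*$, we have $b(2^m)\le M\varepsilon_n\le M\sqrt{2^m/n}$. By (A.11) and Chebyshev's inequality,
$$P\{|\hat\gamma_{2^m}-\gamma|>v_m/2\text{ for some }m_*\le m\le\log_2n\}\le C\sum_{m\ge m_*}m^{-2}\to0,$$
uniformly on $\mathcal P_n$. Outside this event, $\hat m\le m_*$ and
$$|\gamma^*-\gamma|\le3v_{m_*}/2\le C\varepsilon_n\log(n\varepsilon_n^2).$$
By (A.4), $P(\Delta>\varepsilon_n)\to0$ uniformly. The claim follows from Lemma 2.

(ii) Put $q=c_i/(c_i+c_{i+1})$. By (A.2), the probability that $Y_{i+1}$ exceeds $Y_i$ in both coordinates of $J$ is
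$$E\exp\{-c_{i+1}\ell(Y_{iJ})\}=(1-\gamma_J)q+\gamma_Jq^2.$$
The reverse ordering has the same probability with $1-q$ in place of $q$. So the probability of discordance is $2\gamma_Jq(1-q)$, and
$$E\check\gamma=\gamma-\frac{\gamma}{n-1}\sum_{i<n}\Big(\frac{c_{i+1}-c_i}{c_{i+1}+c_i}\Big)^2.$$
The summands of $\check\gamma$, indexed by $i$, are bounded and 1-dependent. Hence $\operatorname{var}\check\gamma\le C/n$. Lemma 2 completes the proof. $\square$
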